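\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tcX}{\tilde{\cX}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\hx}{\hat{x}}
\newcommand{\uW}{\underline{W}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PrivateIP}{\mathsf{PrivateIP}}
\newcommand{\RecConcave}{\mathsf{RecConcave}}
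\newcommand{\Guided}{\mathsf{GuidedConcave}}

\title{Differentially Private Quasi-Concave Optimization:\\
Smaller Error in High Dimension and Application to the Tukey Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nissim, Tsfadia and Yan~\cite{NTY25} considered quasi-concave functions on $\R^d$ that a random subset of $m$ records approximates to within $\alpha$, except with probability $\beta$. They optimize such functions privately, with error $O(\alpha d)$, from $\tO(m\sqrt d\log^*|\cX|)$ records, where $\cX$ is the coordinate domain. We improve the error in two ways.

First, with the same assumption and the same sample complexity, we obtain error $8\alpha\lceil d/\sqrt\kappa\,\rceil$, where $\kappa=\min\{m,\ln(1/\beta)\}$. Thus the factor $d$ disappears once $\kappa\ge d^2$.

Second, for a class of depth functions that contains both applications of~\cite{NTY25}, we remove the $\sqrt n$ sampling error. In particular, given any $n$ points in $\cX^d$, we privately find a point whose Tukey depth is within an \emph{additive} $\tO(d^2\log^*|\cX|/\eps)$ of the maximum. Earlier bounds were exponential in $\log^*|\cX|$ or grew like $\sqrt n$. Our dependence on $|\cX|$, $n$ and $\eps$ is optimal up to logarithmic factors.

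We also prove that privately finding a point in the convex hull requires $\Omega(d\log^*|\cX|/\eps)$ points. The previous lower bound was $\Omega(d+\log^*|\cX|)$.
\end{abstract}

\section{Introduction}

Many tasks in data analysis ask for a point that nearly maximizes a score computed from personal records. Differential privacy requires that the chosen point reveal little about any one record.

\begin{definition}[Differential Privacy~\cite{DMNS06}]
Distributions $P,P'$ are \emph{$(\eps,\delta)$-close} if $P(E)\le e^\eps P'(E)+\delta$ and $P'(E)\le e^\eps P(E)+\delta$ for all events $E$. Datasets $S,S'\in\cU^n$ are \emph{neighbors} if they differ in one entry. An algorithm is \emph{$(\eps,\delta)$-differentially private} if its output distributions on any two neighbors are $(\eps,\delta)$-close.
\end{definition}

We study how much of the score must be given up for privacy when the score is \emph{quasi-concave}, that is, when its superlevel sets are convex. The main example is the Tukey depth $TD_S(x)$: the least number of points of $S$ in a closed halfspace containing $x$. Its maximizer, the Tukey median, extends the median to $\R^d$. Already for $d=1$ the data must come from a finite domain, and the loss grows with the iterated logarithm of the domain size~\cite{BNSV15}.

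Throughout, $\tO$ hides factors polylogarithmic in $n$, $d$, $1/\delta$, the inverse failure probability, and $\log^*$ of the domain size.

\subsection{Existing Results}

Beimel, Nissim and Stemmer~\cite{BNS13} showed that a quasi-concave function of sensitivity $1$ on an ordered domain $\cX$ can be optimized privately with additive error $2^{O(\log^*|\cX|)}$. Cohen et al.~\cite{CLNSS23} proved that the exponential is unavoidable for general functions. In contrast, they showed that an \emph{interior point}, a value between the smallest and the largest input, can be found from $\tO(\log^*|\cX|)$ inputs. Beimel et al.~\cite{BMNS19} and Kaplan et al.~\cite{KMST20} treated higher dimensions by fixing one coordinate at a time. For the Tukey depth of points in $\cX^d$, this method gives additive error $\tO(d^{1.5}2^{O(\log^*|\cX|)}/\eps)$; see Afzali, Ashtiani and Smith~\cite{AAS26}.

Nissim, Tsfadia and Yan~\cite{NTY25} avoided the exponential for \emph{$(\alpha,\beta,m)$-approximated} functions. These are functions $Q$ for which a random $m$-subset $B$ of the dataset $S$ satisfies $\sup_x|Q(B,x)-Q(S,x)|\le\alpha$ with probability at least $1-\beta$. Their algorithm splits $S$ into blocks and sets each coordinate to a private interior point of the blocks' optimal values. It uses $\tO(m\sqrt d\log^*|\cX|/\eps)$ records and has error $2\alpha d$. From this they derived sample complexity $\tO(d^{5.5}\log^*|\cX|/(\eps\alpha^2))$ for center points and for learning halfspaces. Karni and Tsfadia~\cite{KT26} improved the latter to $\tO(d^{2.5}\log^*|\cX|/(\eps\alpha))$, by a method that relies on realizability.

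The optimizer of~\cite{NTY25} pays for sampling twice. It loses the full approximation error of a block in every coordinate. Moreover, that error decays only like the inverse square root of the block size. For Tukey depth, the resulting additive error is $\tO\big(\sqrt{n\,d^{3.5}\log^*|\cX|/\eps}\big)$, which for large $n$ is worse than the older exponential bound. This leads to the following question.

\begin{mdframed}
Can one keep the linear dependence on $\log^*|\cX|$ without paying the sampling error? In particular, can the Tukey depth be privately maximized with additive error $\tO(\mathrm{poly}(d)\cdot\log^*|\cX|)$?
\end{mdframed}

\subsection{Our Results}

\subsubsection{A More Accurate Optimizer}

Our first result strengthens the high-dimensional optimizer of~\cite[Theorem~2]{NTY25} under the same hypothesis.

\begin{theorem}[Informal]\label{thm:intro-approx}
Let $Q(S,\cdot)$ be quasi-concave on $\R^d$ and $(\alpha,\beta,m)$-approximated, with $\beta\le1/e$. Let $\cY\subset\R^d$ be a public finite set, and put $\kappa=\min\{m,\ln(1/\beta)\}$. There is an $(\eps,\delta)$-differentially private algorithm that uses $\tO(m\sqrt d\log^*|\cY|/\eps)$ records and, with high probability, outputs $\hx$ with
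\[
Q(S,\hx)\ \ge\ \max_{y\in\cY}Q(S,y)-8\alpha\left\lceil d/\sqrt\kappa\,\right\rceil .
\]
\end{theorem}

The failure probability here is a free parameter, unrelated to $\beta$. A small $\beta$ is often cheap: VC dimension $v$ gives $m=\tO((v+\ln(1/\beta))/\alpha^2)$. In that case, taking $\beta=e^{-d^2}$ reduces the sample complexity for final error $\alpha$ from $\tO(vd^2\cdot\sqrt d\log^*|\cY|/(\eps\alpha^2))$ to $\tO((v+d^2)\cdot\sqrt d\log^*|\cY|/(\eps\alpha^2))$.

Our second result concerns \emph{depth functions} (Definition~\ref{def:depth}). These are quasi-concave functions built by maxima and minima from the counts $|S\cap r|$, where $r$ ranges over a family of sets. For them the error is only polylogarithmic in $n$.

\begin{theorem}[Informal]\label{thm:intro-depth}
A depth function on $\R^d$ of VC dimension $v$ over a finite data domain $\cU$ can be maximized with $(\eps,\delta)$-differential privacy and additive error $\tO\big((v+d\sqrt v)\sqrt d\,\log^*|\cU|/\eps\big)$.
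\end{theorem}

Both theorems come from one algorithm. It keeps the coordinate-by-coordinate structure of~\cite{BMNS19} and the sample-and-aggregate~\cite{NRS07} use of interior points from~\cite{NTY25}. We change two things.

\emph{A subsample proposes candidates, and the whole dataset scores them.} The number of candidates depends only on $n$, so the exponential-in-$\log^*$ optimizer chooses among them cheaply. This choice is private with respect to the scores. The interior point algorithm then hides which candidates were proposed. For depth functions, a subsample now only has to hit every large range~\cite{HW87}; it need not estimate the range's size. This division of roles originates in the relabeling method of Beimel, Nissim and Stemmer~\cite{BNS15}, and Li, Wang and Ye~\cite{LWY25} used scores from the whole dataset in that method. As in~\cite{KT26}, we draw fresh subsamples in each round.

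\emph{Only the fluctuation of a subsample is paid in each coordinate.} We replace the score of a subsample by a soft minimum over its own subsets. If the original score is off by $K$, in a suitable unit, then the maximum of the smoothed score over any set has standard deviation $O(\sqrt K)$ (Lemma~\ref{lem:smooth}). By tracking its expectation we get total error $O(K+d\sqrt K)$ instead of $O(dK)$.

\subsubsection{Applications}

\paragraph{Private Tukey Median.} Tukey depth is a depth function with $v=d+1$.

\begin{theorem}[Privately approximating the Tukey median]\label{thm:intro-tukey}
Let $\cX\subset\R$ be finite. There is an $(\eps,\delta)$-differentially private algorithm that, for every $S\in(\cX^d)^n$, outputs with high probability a point $\hx$ with
\[
TD_S(\hx)\ \ge\ \max_{x\in\R^d}TD_S(x)-\tO\big(d^2\log^*|\cX|/\eps\big).
\]
\end{theorem}

The table compares the number of points that suffice for two depth guarantees. It omits logarithmic factors and a common factor $1/\eps$, and $L$ stands for $\log^*|\cX|$.
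\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
 & depth $\ge\max TD_S-\alpha n$ & depth $\ge(1-\alpha)n/(d+1)$\\
\hline
\cite{BMNS19,AAS26} & $d^{1.5}\,2^{O(L)}/\alpha$ & $d^{2.5}\,2^{O(L)}/\alpha$\\
\cite{NTY25} & $d^{3.5}L/\alpha^2$ & $d^{5.5}L/\alpha^2$\\
This work & $d^{2}L/\alpha$ & $d^{3}L/\alpha$\\
\hline
\end{tabular}
\end{center}
An additive loss of $\Omega(L/\eps)$ is necessary (Remark~\ref{rem:lower}). So in every fixed dimension, Theorem~\ref{thm:intro-tukey} is optimal up to logarithmic factors.

\paragraph{A Lower Bound for Center Points.} Beimel et al.~\cite{BMNS19} proved that finding a point in the convex hull takes $\Omega(d+L)$ samples. For learning halfspaces the two terms are known to multiply~\cite{BNSV15,DS26}. We show that they multiply here too.

\begin{theorem}[Informal]\label{thm:intro-lower}
For large $|\cX|$ and small $\delta$, privately finding a point in the convex hull of $n$ points of a grid $\cX^d$ requires $n=\Omega(d\log^*|\cX|/\eps)$.
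\end{theorem}

This also bears on Theorem~\ref{thm:intro-approx}. The direct way to get error $O(\alpha)$ is to pass the block solutions to a private convex hull algorithm. Any such algorithm needs $\Omega(dL/\eps)$ blocks. For $\kappa\ge d^2$, Theorem~\ref{thm:intro-approx} gets this error from the data of $\tO(\sqrt d\,L/\eps)$ blocks.

\subsection{Open Questions}

We do not determine the right power of $d$ for the Tukey median. In particular, we do not know whether additive error $\tO(d^{1.5}\log^*|\cX|/\eps)$ is possible. We also do not know whether the condition $\kappa\ge d^2$ for error $O(\alpha)$ can be relaxed. Our algorithm is not computationally efficient, and we claim no improvement for PAC learning halfspaces.

\section{Preliminaries}

\subsection{Notations}

Records come from a domain $\cU$, and $\cU^*$ is the family of finite multisets over $\cU$. For $S=(z_1,\dots,z_n)$ and $I\subseteq[n]$, let $S_I$ be the multiset $\{z_u:u\in I\}$. Subsets of a multiset and counts $|S\cap r|$ respect multiplicities. A \emph{$p$-sample} of a set keeps each element independently with probability $p$. A function of $S$ has \emph{sensitivity} $\Delta$ if its values on neighbors differ by at most $\Delta$. We assume $\eps\in(0,1]$ and $\delta,\gamma\in(0,1/2]$, where $\gamma$ is the failure probability.

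\subsection{Learning Theory and Probability}

A family $\cR\subseteq2^{\cU}$ \emph{shatters} a set $A$ if every subset of $A$ has the form $A\cap r$ with $r\in\cR$. The \emph{VC dimension} of $\cR$ is the largest size of a shattered set. Closed halfspaces in $\R^d$ have VC dimension $d+1$.

\begin{fact}[\cite{Sauer72}]\label{fact:sauer}
If $\cR$ has VC dimension at most $v$ and $z_1,\dots,z_n\in\cU$, then there are at most $(n+1)^v$ sets of the form $\{u:z_u\in r\}$ with $r\in\cR$.
\end{fact}

The next two facts are standard; see~\cite{BLM13}. The second combines Pinsker's inequality with the subadditivity of entropy.

\begin{fact}[Efron--Stein]\label{fact:ES}
If $I$ is a $p$-sample of $[n]$ and $Z\colon2^{[n]}\to\R$, then
$\Var Z(I)\le\E\sum_{u\in I}\big(Z(I)-Z(I\setminus\{u\})\big)^2$.
\end{fact}

\begin{fact}\label{fact:pinsker}
Let $\nu$ be a distribution on the subsets of a finite set $I$, and let $\nu_0$ be the uniform one. Then
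$\sum_{u\in I}\big(2\Pr_{J\sim\nu}[u\notin J]-1\big)^2\le2\,\KL(\nu\|\nu_0)$.
\end{fact}

\subsection{Differential Privacy}

\begin{theorem}[Advanced composition~\cite{DRV10}]\label{thm:comp}
The adaptive composition of $k$ algorithms, each of them $\big(\eps/\sqrt{8k\ln(2/\delta)},\ \delta/(2k)\big)$-differentially private, is $(\eps,\delta)$-differentially private.
\end{theorem}

\begin{theorem}[\cite{CLNSS23}]\label{thm:IP}
For every ordered domain of size at most $M$ there is a $(1,\delta)$-differentially private algorithm $\PrivateIP$ with the following guarantee. Given at least
$n_{IP}(M,\gamma,\delta)=O\big(\log^*M\cdot\log^2\frac{\log^*M}{\gamma\delta}\big)$
inputs, it outputs a domain element between the smallest and the largest input with probability at least $1-\gamma$.
\end{theorem}

\begin{theorem}[\cite{BNS13}]\label{thm:rec}
Let $\cL$ be an ordered set of size at most $N$. Let $q\colon\cU^n\times\cL\to\R$ have sensitivity $\Delta$ in its first argument and be quasi-concave in its second. There is an $(\eps,\delta)$-differentially private algorithm $\RecConcave$ that, with probability at least $0.98$, outputs $y\in\cL$ with
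\[
q(S,y)\ge\max_{y'\in\cL}q(S,y')-\Delta\cdot\eta(N,\eps,\delta),
\qquad\text{where }\ \eta(N,\eps,\delta)=2^{O(\log^*N)}\,\mathrm{polylog}(1/\delta)/\eps .
\]
\end{theorem}

The statement in~\cite{BNS13} assumes a known lower bound on the optimum. The additive form follows by estimating the optimum with the Laplace mechanism and shifting $q$ accordingly. A direct treatment appears in~\cite{AAS26}.

\section{Our Private Quasi-Concave Optimization Scheme}\label{sec:scheme}

\subsection{Guides and Their Smoothing}

Fix $n$ and $d$, and put $N=2^{2^{2^n}}$. The scheme works with a score $w(T,S,x)$ that takes two datasets. The small dataset $T$ determines which points $x$ can be told apart, and the full dataset $S$ determines their values.

\begin{definition}[Guide]\label{def:guide}
A function $w\colon\cU^*\times\cU^n\times\R^d\to\R$ is a \emph{$(p,M)$-guide} if it has the following properties.
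\begin{enumerate}
\item \textbf{Concavity:} $w(T,S,\cdot)$ is quasi-concave for all $T,S$.
\item \textbf{Monotonicity:} $w(T',S,x)\le w(T,S,x)$ whenever $T'\subseteq T$.
\item \textbf{Sensitivity:} $w(T,\cdot,x)$ has sensitivity $p$ for all $T,x$.
\item \textbf{Cells:} There is a partition $\cP$ of $\R^d$ into at most $M$ cells. For each $T$ with $|T|\le n$ there is a coarsening $\cP_T$ of $\cP$ with at most $N$ cells such that, for every $S$, the function $w(T,S,\cdot)$ is constant on each cell of $\cP_T$.
\end{enumerate}
\end{definition}

The cells need not be convex, and no bound is assumed on the sensitivity in $T$.

\begin{definition}[Tightness]\label{def:tight}
Fix a $(p,M)$-guide $w$ and a dataset $S$, and let $J$ be a $(p/2)$-sample of $[n]$. Define
\[
W(x)=w(S,S,x),\qquad \uW(x)=-\ln\E_J\,e^{-w(S_J,S,x)},\qquad
\Gamma(J)=\max_{x\in\R^d}\big(W(x)-w(S_J,S,x)\big).
\]
We call $w$ \emph{$K$-tight on $S$} if $\E_J\,e^{2\Gamma(J)}\le e^K$.
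\end{definition}

The algorithm uses a smoothed version of the guide. For a $(1/2)$-sample $T'$ of the entries of $T$ and a nonempty set $F\subseteq\R^d$, put
\begin{equation}\label{eq:G}
G(T,S,x)=-\ln\E_{T'}\,e^{-w(T',S,x)},\qquad Z(T,S,F)=\max_{x\in F}G(T,S,x).
\end{equation}
All these functions of $x$ are constant on the cells of $\cP$, so the maxima exist. The variance bound in the next lemma is in the spirit of those for self-bounding functions~\cite{BLM13}.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $w$ be a $(p,M)$-guide that is $K$-tight on $S$. Let $I$ be a $p$-sample of $[n]$, and put $\mu(F)=\E_I\,Z(S_I,S,F)$. For every nonempty $F\subseteq\R^d$ and every $T$:
\begin{enumerate}
\item $\max_F\uW\le\mu(F)\le\max_FW$.
\item $\Var_I Z(S_I,S,F)\le2K$.
\item If $x$ is on the segment $[x',x'']$, then $G(T,S,x)\ge\min\{G(T,S,x'),G(T,S,x'')\}-\ln2$.
\end{enumerate}
\end{lemma}

\begin{proof}
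Abbreviate $w_J(x)=w(S_J,S,x)$, $G_I(x)=G(S_I,S,x)$ and $Z_I=Z(S_I,S,F)$. Write $\E_{J|I}$ for the expectation over a uniform subset $J$ of $I$. When $I$ is a $p$-sample of $[n]$, this $J$ is a $(p/2)$-sample of $[n]$.

\emph{Item 1.} By monotonicity $w_J\le W$, and hence $G_I\le W$. For fixed $x\in F$, Jensen's inequality gives
$\mu(F)\ge\E_IG_I(x)\ge-\ln\E_I\E_{J|I}e^{-w_J(x)}=\uW(x)$.

\emph{Item 2.} Fix $I$, and let $x\in F$ attain $Z_I$. Define a distribution on the subsets of $I$ by
\[
\nu(J)=2^{-|I|}\,e^{G_I(x)-w_J(x)} .
\]
For $u\in I$, let $a_u=\Pr_{J\sim\nu}[u\notin J]$. Summing over $J\subseteq I\setminus\{u\}$ shows that $e^{-G_{I\setminus\{u\}}(x)}=2a_u\,e^{-G_I(x)}$. Since $w$ is monotone, so are $G_I$ and $Z_I$ as functions of $I$. Therefore
\[
0\ \le\ Z_I-Z_{I\setminus\{u\}}\ \le\ G_I(x)-G_{I\setminus\{u\}}(x)\ =\ \ln(2a_u)\ \le\ 2a_u-1 .
\]
By Fact~\ref{fact:pinsker}, $\sum_{u\in I}(Z_I-Z_{I\setminus\{u\}})^2\le2\,\KL(\nu\|\nu_0)$. Jensen's inequality and $G_I\le W$ give
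\[
\KL(\nu\|\nu_0)\le\ln\E_{J\sim\nu}\frac{\nu(J)}{\nu_0(J)}
=\ln\E_{J|I}\,e^{2(G_I(x)-w_J(x))}\le\ln\E_{J|I}\,e^{2\Gamma(J)} .
\]
The right side does not involve $x$. By Jensen's inequality and tightness, its expectation over $I$ is at most $K$. Now apply Fact~\ref{fact:ES}.

\emph{Item 3.} Quasi-concavity gives $e^{-w(T',S,x)}\le e^{-w(T',S,x')}+e^{-w(T',S,x'')}$ for every $T'$. Take expectations and then logarithms.
\end{proof}

\subsection{The Algorithm}

Given $n,d,\eps,\delta,\gamma$ and $M\ge4$, set
\begin{gather*}
\eps_0=\frac{\eps}{\sqrt{8d\ln(2/\delta)}},\qquad \delta_0=\frac\delta{2d},\qquad
t=3\Big\lceil\max\Big\{n_{IP}\Big(M,\frac\gamma{2d},\frac{\delta_0}4\Big),\ 4\ln\frac{2d}\gamma\Big\}\Big\rceil,\\
\eps_1=\frac{\eps_0}{\sqrt{32t\ln(8/\delta_0)}},\qquad \delta_1=\frac{\delta_0}{8t},\qquad
p=\min\Big\{\frac{\eps_0}{4t},\ \frac1{\eta(N^{2^n},\eps_1,\delta_1)}\Big\}.
\end{gather*}
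Since $\log^*(N^{2^n})=\log^*n+O(1)$, we have
\begin{equation}\label{eq:p}
1/p=\tO\big(\sqrt d\,\log^*M/\eps\big).
\end{equation}
Here $n$ enters only through a factor $2^{O(\log^*n)}$. From now on, $p$ denotes this value.

\begin{mdframed}
\textbf{Algorithm $\Guided$}

\smallskip\noindent\textbf{Parameters:} $\eps,\delta,\gamma,M$, and the values derived from them above.

\noindent\textbf{Inputs:} A dataset $S\in\cU^n$ and public $(p,M)$-guides $w_1,\dots,w_d$.

\noindent\textbf{Operation:} Let $F_0=\R^d$. For $i=1,\dots,d$, run the following steps with the guide $w_i$ and the flat $F=F_{i-1}$. Write $F^{\le y}=\{x\in F:x_i\le y\}$ and $F^{\ge y}=\{x\in F:x_i\ge y\}$.
\begin{enumerate}
\item For each cell $P\in\cP$ that meets $F$, choose a \emph{representative} in $P\cap F$ by a fixed rule. Let $\tcX_i$ be the set of $i$th coordinates of the representatives.
\item For $j=1,\dots,t$, independently:
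\begin{enumerate}
\item Draw a $p$-sample $I_j$ of $[n]$, and let $T_j=S_{I_j}$.
\item Form the common refinement of the partitions $\cP_{T'}$ for $T'\subseteq T_j$. From each of its cells that meets $F$, take one representative by a fixed rule. Let $\cL_j\subseteq\tcX_i$ be the set of their $i$th coordinates.
\item Treating $T_j$ as a constant, run $\RecConcave$ with privacy parameters $(\eps_1,\delta_1)$ on
\[
q_j(S,y)=\min\big\{Z(T_j,S,F^{\le y}),\ Z(T_j,S,F^{\ge y})\big\},\qquad y\in\cL_j .
\]
Call the result $y_j$.
\end{enumerate}
\item Delete the $t/3$ smallest and the $t/3$ largest of $y_1,\dots,y_t$. Run $\PrivateIP$ over $\tcX_i$ on the rest, with privacy parameters $(1,\delta_0/4)$ and failure probability $\gamma/(2d)$. Call the result $\hx_i$.
\item Let $F_i=\{x\in F:x_i=\hx_i\}$.
\end{enumerate}
Output $\hx=(\hx_1,\dots,\hx_d)$, the only point of $F_d$.
\end{mdframed}

Step 2(c) meets the requirements of Theorem~\ref{thm:rec}. We have $|\cL_j|\le N^{2^n}$. The function $q_j(S,\cdot)$ is the minimum of a nondecreasing and a nonincreasing function, so it is quasi-concave. The operations in~\eqref{eq:G} preserve sensitivity, so $q_j$ has sensitivity $p$. By the choice of $p$, the error of the call is at most $1$ with probability at least $0.98$.

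\begin{theorem}\label{thm:main}
The algorithm $\Guided$ satisfies the following.
\begin{enumerate}
\item \textbf{Privacy:} It is $(\eps,\delta)$-differentially private.
\item \textbf{Accuracy:} Suppose that every $w_i$ is $K$-tight on $S$, where $K\ge1$. With probability at least $1-\gamma$, the following holds for all $0\le i'<i''\le d$. If $w_{i'+1},\dots,w_{i''}$ all equal one guide $w$, then the functions $W,\uW$ of this guide satisfy
\[
\max_{F_{i''}}W\ \ge\ \max_{F_{i'}}\uW-25\,(i''-i')\sqrt K .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Privacy:} By Theorem~\ref{thm:comp}, it is enough to show that for a fixed flat $F$, one round with output $\hx_i$ is $(\eps_0,\delta_0)$-differentially private. Let $R(S^1,S^2)$ be the distribution of $\hx_i$ when the subsamples $T_j$ are taken from $S^1$ and the scores are $q_j(S^2,\cdot)$. Let $S,S'$ be neighbors that differ at index $u$.

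We first change the scores. Fix $I_1,\dots,I_t$, which fixes every $T_j$ and $\cL_j$. By Theorem~\ref{thm:comp}, the $t$ calls to $\RecConcave$ are together $(\eps_0/2,\delta_0/4)$-differentially private in $S^2$. Averaging over the $I_j$ shows that $R(S,S)$ and $R(S,S')$ are $(\eps_0/2,\delta_0/4)$-close.

Next we keep the scores at $S'$ and switch the source of $T_j$ from $S$ to $S'$, one $j$ at a time. Before and after the $j$th switch, the output distributions are
\[
P=(1-p)P_0+pP_1\qquad\text{and}\qquad P'=(1-p)P_0+pP_1',
\]
where $P_0$ is conditioned on $u\notin I_j$, and $P_1,P_1'$ are conditioned on $u\in I_j$. The values $y_1,\dots,y_t$ are independent, and the three conditional experiments differ only in the law of $y_j$. Replacing one value changes the trimmed multiset of Step 3 by at most one replacement. Hence $P_0,P_1,P_1'$ are pairwise $(1,\delta_0/4)$-close. For every event $E$,
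\[
P(E)-P'(E)=p\big(P_1(E)-P_1'(E)\big)\le p\big((e-1)\min\{P_0(E),P_1'(E)\}+\delta_0/4\big)\le2pP'(E)+p\delta_0/4 .
\]
The same holds with $P$ and $P'$ exchanged, so they are $(2p,p\delta_0/4)$-close. After all $t$ switches, $R(S,S')$ and $R(S',S')$ are $(2pt,\ pt\,e^{2pt}\delta_0/4)$-close. Since $pt\le\eps_0/4\le1/4$, they are $(\eps_0/2,\delta_0/4)$-close.

Combining the two comparisons, $R(S,S)$ and $R(S',S')$ are $(\eps_0,(1+e^{1/2})\delta_0/4)$-close, and so $(\eps_0,\delta_0)$-close.

\medskip\noindent
\textbf{Accuracy:} Consider round $i$, and condition on $F=F_{i-1}$. Let $\mu$ be as in Lemma~\ref{lem:smooth} for the guide $w_i$. We show that, with probability at least $1-\gamma/d$,
\begin{equation}\label{eq:step}
\mu(F_i)\ge\mu(F_{i-1})-25\sqrt K .
\end{equation}
The theorem then follows by a union bound over the rounds, summing~\eqref{eq:step} over $i'<i\le i''$, and applying item 1 of Lemma~\ref{lem:smooth} at both ends.

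Put $\sigma=10\sqrt K$ and $h=\mu(F)-2\sigma-1$. Call $y\in\tcX_i$ \emph{good} if $\mu(F^{\le y})\ge h$ and $\mu(F^{\ge y})\ge h$. Let $y^-$ be the largest element of $\tcX_i$ that violates the first inequality, and let $y^+$ be the smallest that violates the second. If one of them does not exist, ignore the statements about it below. Since $\mu$ is monotone under inclusion, the good values are exactly those strictly between $y^-$ and $y^+$. Note that $y^-$ and $y^+$ do not depend on the randomness of this round.

Fix $j$. By item 2 of Lemma~\ref{lem:smooth} and Chebyshev's inequality, each of the inequalities
\[
Z(T_j,S,F)\ge\mu(F)-\sigma,\qquad Z(T_j,S,F^{\le y^-})<h+\sigma,\qquad Z(T_j,S,F^{\ge y^+})<h+\sigma
\]
fails with probability at most $2K/\sigma^2=0.02$. So with probability at least $0.92$, all three hold and $\RecConcave$ has error at most $1$. Assume that this happens.

The function $G(T_j,S,\cdot)$ is constant on the cells of the refinement in Step 2(b). Hence some representative $x$ taken in that step attains $Z(T_j,S,F)$. It belongs to both $F^{\le x_i}$ and $F^{\ge x_i}$, so $q_j(S,x_i)=Z(T_j,S,F)$. Consequently,
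\[
q_j(S,y_j)\ge Z(T_j,S,F)-1\ge h+\sigma .
\]
On the other hand, every $y\le y^-$ has $q_j(S,y)\le Z(T_j,S,F^{\le y^-})<h+\sigma$, and similarly for $y\ge y^+$. Thus $y_j$ is good.

By Hoeffding's inequality, fewer than $t/3$ of the $y_j$ are bad, except with probability $e^{-t/10}\le\gamma/(2d)$. In that case every value that survives trimming is good. Then $\hx_i$ is good as well, unless $\PrivateIP$ fails, which has probability at most $\gamma/(2d)$.

Finally, fix a good $\hx_i$. Every segment from $F^{\le\hx_i}$ to $F^{\ge\hx_i}$ meets $F_i$. By item 3 of Lemma~\ref{lem:smooth}, every $T$ satisfies
\[
Z(T,S,F_i)\ge\min\big\{Z(T,S,F^{\le\hx_i}),\ Z(T,S,F^{\ge\hx_i})\big\}-\ln2 .
\]
Let $T=S_I$ for a fresh $p$-sample $I$. Each of the two variables in the minimum has mean at least $h$ and mean absolute deviation at most $\sqrt{2K}$. Taking expectations,
\[
\mu(F_i)\ge h-2\sqrt{2K}-\ln2=\mu(F)-(20+2\sqrt2)\sqrt K-1-\ln2\ge\mu(F)-25\sqrt K .\qedhere
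\]
\end{proof}

\section{Private Optimization for Approximated Quasi-Concave Functions}\label{sec:approx}

In this section we prove Theorem~\ref{thm:intro-approx}, together with a trade-off between error and sample size.

\subsection{Additional Preliminaries for Approximated Functions}

Fix a function $Q\colon\cU^*\times\R^d\to\R$ and a finite set $\cY\subset\R^d$ with $|\cY|\ge2$. For multisets $B,B'$, put $\|B-B'\|_Q=\max_{y\in\cY}|Q(B,y)-Q(B',y)|$.

\begin{definition}[Approximation, after~\cite{NTY25}]
The pair $(S,Q)$ is \emph{$(\alpha,\beta,m)$-approximated} if a uniformly random $m$-subset $B$ of $S$ satisfies $\|B-S\|_Q\le\alpha$ with probability at least $1-\beta$.
\end{definition}

This setting contains that of~\cite{NTY25}. There the approximation is required on all of $\R^d$, and each coordinate has a ``proper'' domain of size at most $X$, which may depend on the earlier coordinates. Let $\cY$ consist of all the vectors that can be assembled from these domains. Then $|\cY|\le X^d$, and properness says that $\cY$ contains a maximizer of $Q(S,\cdot)$ over $\R^d$.

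\subsection{The Optimizer}

\begin{theorem}[Restatement of Theorem~\ref{thm:intro-approx}]\label{thm:approx}
Let $\alpha>0$, $\beta\le1/e$, $m\ge1$, $\kappa=\min\{m,\ln(1/\beta)\}$ and $c\in[d]$. There is a value
\[
n_{\min}=\tO\left(\Big(1+\frac{d^2}{c^2\kappa}\Big)\cdot\frac{m\sqrt d\,\log^*|\cY|}{\eps}\right)
\]
such that for every $n\ge n_{\min}$ there is an algorithm on $\cU^n$ that satisfies the following.
\begin{enumerate}
\item \textbf{Privacy:} It is $(\eps,\delta)$-differentially private.
\item \textbf{Accuracy:} Suppose that $Q(S,\cdot)$ is quasi-concave and $(S,Q)$ is $(\alpha,\beta,m)$-approximated. With probability at least $1-\gamma$, the output satisfies $Q(S,\hx)\ge\max_{y\in\cY}Q(S,y)-8c\alpha$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:intro-approx} is the case $c=\lceil d/\sqrt\kappa\,\rceil$. For the proof, set
\[
M=2^{2^{|\cY|}},\qquad b=\lceil d/c\rceil,\qquad s=\lceil6400\,b^2/\kappa\rceil,\qquad k=s\kappa .
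\]
By~\eqref{eq:p}, we can choose $n_{\min}$ as stated so that $pn\ge16sm$.

We have no bound on the sensitivity of $Q$. So we first build a low-sensitivity measure of how far a subset can be trusted, using a distance in the manner of Dwork and Lei~\cite{DL09}. For $S'\in\cU^n$ and a multiset $B$ of size $m$, let $\pi(S',B)$ be the probability that a uniformly random $m$-subset $B'$ of $S'$ has $\|B-B'\|_Q\le2\alpha$. Define
\[
\tau(S,B)=\min\Big\{k,\ \ p\cdot\min\big\{\mathrm{Ham}(S,S'):S'\in\cU^n,\ \pi(S',B)\le e^{-\kappa}\big\}\Big\},
\]
where $\mathrm{Ham}$ is Hamming distance and $\min\emptyset=\infty$. For every $B$, the function $\tau(\cdot,B)$ has sensitivity $p$.

\begin{lemma}\label{lem:trust}
Suppose that $(S,Q)$ is $(\alpha,\beta,m)$-approximated.
\begin{enumerate}
\item If $\tau(S,B)>0$, then $\|B-S\|_Q\le3\alpha$.
\item If $\|B-S\|_Q\le\alpha$, then $\tau(S,B)=k$.
\item Let $J$ be a $(p/2)$-sample of $[n]$. With probability at least $1-e^{-k/2}$, some $m$-subset $B$ of $S_J$ has $\|B-S\|_Q\le\alpha$.
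\end{enumerate}
\end{lemma}

\begin{proof}
We use $\beta\le e^{-\kappa}$ and $1\le\kappa\le m$ throughout.

\emph{Item 1.} Here $\pi(S,B)>e^{-\kappa}$. So some $B'$ has both $\|B-B'\|_Q\le2\alpha$ and $\|B'-S\|_Q\le\alpha$.

\emph{Item 2.} Let $S'$ differ from $S$ in $j\le k/p$ positions. From $pn\ge16sm$ we get $j/n\le\kappa/(16m)\le1/16$ and $m\le n/2$. A random set of $m$ indices avoids these positions with probability at least $(1-2j/n)^m\ge e^{-4jm/n}\ge e^{-\kappa/4}$. If it does, and it also selects a subset $B'$ of $S$ with $\|B'-S\|_Q\le\alpha$, then it is counted in $\pi(S',B)$. Hence $\pi(S',B)\ge e^{-\kappa/4}-e^{-\kappa}>e^{-\kappa}$.

\emph{Item 3.} We can couple $J$ so that it contains $s$ independent $(p/2s)$-samples of $[n]$. Each has expected size at least $8m$. By the Chernoff bound, it has fewer than $m$ elements with probability at most $e^{-3m}$. Otherwise, a uniform $m$-subset of it is a uniform $m$-subset of $[n]$. So each sample fails to supply $B$ with probability at most $e^{-3m}+e^{-\kappa}\le e^{-\kappa/2}$, and all fail with probability at most $e^{-s\kappa/2}=e^{-k/2}$.
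\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $\rho(B,y)=\max_{y'\in\cY}Q(B,y')-Q(B,y)$. Then $|\rho(B,y)-\rho(S,y)|\le2\|B-S\|_Q$ for $y\in\cY$. For $\ell\ge0$, put
\[
A_\ell(B)=\{y\in\cY:\rho(B,y)\le(8\ell+2)\alpha\},\qquad
C_\ell=\conv\{y\in\cY:\rho(S,y)\le8\ell\alpha\}.
\]
Say that a family $\cF$ of $m$-subsets of $T$ \emph{covers} $x$ if $x\in\conv\bigcup_{B\in\cF}A_\ell(B)$. (Convex hulls of solutions on subsets are also used in~\cite{AAS26}.) Define
\[
w^{(\ell)}(T,S,x)=\max_{\cF\text{ covers }x}\ \min_{B\in\cF}\tau(S,B),
\]
with value $0$ if no family covers $x$. This is a $(p,M)$-guide:
\begin{enumerate}
\item \textbf{Concavity:} If $\cF'$ covers $x'$ and $\cF''$ covers $x''$, then $\cF'\cup\cF''$ covers the whole segment $[x',x'']$.
\item \textbf{Monotonicity:} Enlarging $T$ only adds families, and $\tau\ge0$.
\item \textbf{Sensitivity:} Covering does not depend on $S$, and $\tau(\cdot,B)$ has sensitivity $p$.
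\item \textbf{Cells:} Let $\cP$ classify $x$ by the collection $\{A\subseteq\cY:x\in\conv A\}$. Let $\cP_T$ classify $x$ by the collection of families that cover it. There are at most $2^{2^n}$ families, so $\cP_T$ has at most $N$ cells.
\end{enumerate}
Divide the coordinates into at most $c$ consecutive stages, numbered from $0$, each of length at most $b$. Run $\Guided$ with the guide $w^{(\ell)}$ throughout stage $\ell$. Privacy follows from Theorem~\ref{thm:main}.

For accuracy, note that $w^{(\ell)}$ takes values in $[0,k]$, so it is $2k$-tight. Let $W_\ell,\uW_\ell$ be its functions from Definition~\ref{def:tight}. We claim that
\begin{equation}\label{eq:sandwich}
x\in C_\ell\ \Longrightarrow\ \uW_\ell(x)\ge k/2-\ln2,
\qquad\qquad
W_\ell(x)>0\ \Longrightarrow\ x\in C_{\ell+1}.
\end{equation}
For the first implication, suppose that $S_J$ has an $m$-subset $B$ with $\|B-S\|_Q\le\alpha$. Then $\{B\}$ covers every point of $C_\ell$, and $\tau(S,B)=k$ by item 2 of Lemma~\ref{lem:trust}. So item 3 gives $\E_Je^{-w^{(\ell)}(S_J,S,x)}\le e^{-k}+e^{-k/2}\le2e^{-k/2}$. For the second implication, $x$ is covered by a family whose members all have $\tau(S,B)>0$. By item 1, each of them has $A_\ell(B)\subseteq C_{\ell+1}$.

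Assume the accuracy event of Theorem~\ref{thm:main}. We show by induction that the flat at the start of stage $\ell$ meets $C_\ell$. This is clear for $F_0=\R^d$. Suppose that it holds for stage $\ell$, and let $F$ be the flat at the end of that stage. By~\eqref{eq:sandwich} and $k\ge6400b^2$,
\[
\max_FW_\ell\ \ge\ k/2-\ln2-25b\sqrt{2k}\ \ge\ 0.05k-\ln2\ >\ 0 .
\]
So $F$ meets $C_{\ell+1}$. After the last stage we get $\hx\in C_c$, and the quasi-concavity of $Q(S,\cdot)$ completes the proof.
\end{proof}

\section{Differentially Private Tukey Median with Additive Error}\label{sec:tukey}

We define depth functions, construct a guide for them, and then specialize to Tukey depth.

\subsection{Additional Preliminaries for Depth Functions}

\begin{definition}[Depth function]\label{def:depth}
Let $\cU$ be finite, and let $\cR\subseteq2^{\cU}$ have VC dimension at most $v$, where $v\ge1$. For each $x\in\R^d$, let $\mathfrak A_x$ be a nonempty collection of nonempty subfamilies of $\cR$. For $g\colon\cR\to\R$, put
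\[
\Phi_x(g)=\max_{\cA\in\mathfrak A_x}\ \min_{r\in\cA}g(r).
\]
Suppose that $x\mapsto\Phi_x(g)$ is quasi-concave for every $g$. Then $Q(S,x)=\Phi_x(r\mapsto|S\cap r|)$ is a \emph{depth function of VC dimension $v$}.
\end{definition}

Both functions optimized in~\cite{NTY25} are of this kind.

\paragraph{Tukey depth.} Let $\cU=\cX^d$, and let $\cR$ consist of the sets $H\cap\cU$ for closed halfspaces $H$, so that $v=d+1$. Let $\mathfrak A_x$ contain the single family $\{H\cap\cU:H\ni x\}$. Then $Q(S,x)=TD_S(x)$. A halfspace that contains a point of a segment also contains one of its endpoints, so $\Phi_x(g)$ is quasi-concave in $x$.

\paragraph{Convexified depth of linear constraints~\cite{KMST20}.} Let $\cU$ be a finite set of linear constraints on $\R^d$, and let $r_y$ be the set of constraints that $y$ satisfies. The family $\{r_y\}$ has VC dimension at most $d$~\cite{NTY25}. Let $\mathfrak A_x$ consist of the families $\{r_y:y\in Y\}$ with $x\in\conv Y$. Quasi-concavity follows by taking unions of such sets $Y$, and $Q$ is the function $cdepth$.

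\subsection{Privately Maximizing Depth}

\begin{theorem}[Restatement of Theorem~\ref{thm:intro-depth}]\label{thm:depth}
Let $Q$ be a depth function of VC dimension $v$ over $\cU$, and let $p$ be defined with $M=2^{2^{2^{|\cU|}}}$. For every $n$ there is an algorithm on $\cU^n$ that satisfies the following.
\begin{enumerate}
\item \textbf{Privacy:} It is $(\eps,\delta)$-differentially private.
\item \textbf{Accuracy:} Let $K=2v\ln(n+1)$. For every $S$, with probability at least $1-\gamma$,
\[
\max_{x\in\R^d}Q(S,x)-Q(S,\hx)\ \le\ \frac{2K+100d\sqrt K}{p}\ =\ \tO\left(\frac{(v+d\sqrt v)\sqrt d\,\log^*|\cU|}{\eps}\right).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Define
\[
g_{T,S}(r)=\min\big\{|S\cap r'|:\ r'\in\cR,\ \text{no entry of $T$ lies in }r\setminus r'\big\},
\qquad w(T,S,x)=\frac p4\,\Phi_x(g_{T,S}).
\]
The choice $r'=r$ is always allowed. We check that $w$ is a $(p,M)$-guide.
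\begin{enumerate}
\item \textbf{Concavity:} This is part of Definition~\ref{def:depth}.
\item \textbf{Monotonicity:} Enlarging $T$ allows fewer sets $r'$, and $\Phi_x$ is monotone in $g$.
\item \textbf{Sensitivity:} Each $g_{T,S}(r)$ has sensitivity $1$ in $S$, and $\Phi_x$ is $1$-Lipschitz in the maximum norm.
\item \textbf{Cells:} Let $\cP$ classify $x$ by $\mathfrak A_x$. This gives at most $M$ cells. The value $g_{T,S}(r)$ depends on $r$ only through its intersection with the support of $T$. Let $\cP_T$ classify $x$ by the collection obtained from $\mathfrak A_x$ when each $r$ is replaced by this intersection. There are at most $2^n$ intersections, so $\cP_T$ has at most $N$ cells.
\end{enumerate}
Run $\Guided$ with $w_1=\dots=w_d=w$. Privacy follows from Theorem~\ref{thm:main}.

Fix $S=(z_1,\dots,z_n)$. If no entry of $S$ lies in $r\setminus r'$, then $|S\cap r'|\ge|S\cap r|$. Hence $g_{S,S}(r)=|S\cap r|$ and $W=\frac p4Q(S,\cdot)$.

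We next prove that $w$ is $K$-tight on $S$. Let $\cD$ be the family of index sets $\{u:z_u\in r\setminus r'\}$ for $r,r'\in\cR$. By Fact~\ref{fact:sauer}, $|\cD|\le(n+1)^{2v}=e^K$. Suppose that $r'$ attains $g_{S_J,S}(r)$. Then the corresponding set $D\in\cD$ is disjoint from $J$, and $0\le|S\cap r|-g_{S_J,S}(r)\le|D|$. Since $\Phi_x$ is $1$-Lipschitz,
\[
\Gamma(J)\le\frac p4\max\{|D|:D\in\cD,\ D\cap J=\emptyset\}.
\]
For a $(p/2)$-sample $J$, it follows that
\[
\E_J\,e^{2\Gamma(J)}\le\sum_{D\in\cD}e^{p|D|/2}\,(1-p/2)^{|D|}\le|\cD|\le e^K .
\]

By the Cauchy--Schwarz inequality, $\E_Je^{\Gamma(J)}\le e^{K/2}$, and so $\uW\ge W-K/2$ everywhere. Theorem~\ref{thm:main} with $i'=0$ and $i''=d$ now gives $W(\hx)\ge\max W-K/2-25d\sqrt K$. Multiply by $4/p$ and use~\eqref{eq:p}, noting that $\log^*M=\log^*|\cU|+3$.
\end{proof}

\begin{theorem}[Restatement of Theorem~\ref{thm:intro-tukey}]\label{thm:tukey}
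Let $\cX\subset\R$ be finite. For every $n$ there is an $(\eps,\delta)$-differentially private algorithm that, for every $S\in(\cX^d)^n$, outputs with probability at least $1-\gamma$ a point $\hx$ with
\[
TD_S(\hx)\ge\max_{x\in\R^d}TD_S(x)-\tO\big(d^2\log^*|\cX|/\eps\big).
\]
In particular, $\tO(d^3\log^*|\cX|/(\eps\alpha))$ points suffice for $TD_S(\hx)\ge(1-\alpha)n/(d+1)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:depth} with $v=d+1$, using $\log^*|\cX^d|\le\log^*|\cX|+\log^*d+O(1)$. For the last claim, the centerpoint theorem gives $\max_xTD_S(x)\ge n/(d+1)$.
\end{proof}

\appendix

\section{A Lower Bound for Finding a Point in the Convex Hull}

We use the hard distribution of Bun et al.~\cite{BNSV15}. We need it with a success probability close to zero, so we include the proof.

\begin{lemma}\label{lem:hard}
Let $b\ge4$ be an integer, $X_1=b$ and $X_{j+1}=b^{X_j}$. For each $j$ there is a distribution $\cD_j$ on $\{0,\dots,X_j-1\}^j$ such that every $(1,\delta')$-differentially private algorithm outputs an interior point of a dataset drawn from $\cD_j$ with probability at most $j(e/b+\delta')$.
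\end{lemma}

\begin{proof}
By rounding down, we may assume that the outputs lie in the domain. Let $\cD_1$ be uniform. Comparing each input with the input $0$ bounds the success probability by $e/b+\delta'$.

To sample from $\cD_{j+1}$, draw $(a_1,\dots,a_j)\sim\cD_j$ and an independent uniform base-$b$ number $\omega$ with $X_j$ digits. Let $\omega_i$ keep the leading $a_i$ digits of $\omega$ and have zeros elsewhere. The dataset is $(\omega_1,\dots,\omega_j,\omega)$.

Run a $(1,\delta')$-differentially private algorithm on it, and let $h$ be the length of the common prefix of its output and $\omega$. All inputs share their first $\min_ia_i$ digits, so success implies $h\ge\min_ia_i$. If the last input is replaced by $0$, the output is independent of digit number $1+\max_ia_i$ of $\omega$. By privacy, $\Pr[h>\max_ia_i]\le e/b+\delta'$. Finally, the randomized map $(a_1,\dots,a_j)\mapsto h$ is $(1,\delta')$-differentially private. By induction, $\Pr[\min_ia_i\le h\le\max_ia_i]\le j(e/b+\delta')$.
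\end{proof}

\begin{theorem}[Restatement of Theorem~\ref{thm:intro-lower}]\label{thm:lower}
There is a constant $c_0>0$ with the following property. Let $\cX=\{0,\dots,X-1\}$ with $\log^*X\ge2\log^*d+1/c_0$, and let $\delta\le c_0\eps/(d\log^*X)$. Suppose that an $(\eps,\delta)$-differentially private algorithm outputs a point of $\conv S$ with probability at least $1/2$ for every $S\in(\cX^d)^n$. Then $n\ge c_0\,d\log^*X/\eps$.
\end{theorem}

\begin{proof}
Put $k=\lceil d/2\rceil$, $j=\lfloor(\log^*X)/4\rfloor$, $r=\lfloor1/\eps\rfloor$ and $b=20kj$. In Lemma~\ref{lem:hard} we have $X_{i+1}^2\le2^{X_i^2}$, because $X_i\ge b\ge2\log_2b$. So for small enough $c_0$,
\[
\log^*X_j\le j+\log^*(b^2)\le j+\log^*d+\log^*j+O(1)<\log^*X,
\]
and hence $X_j<X$. It suffices to prove that $n>kjr$. Suppose not. By letting the algorithm ignore extra points, we may assume that $n=kjr$.

Name $2k-1\le d$ of the coordinates $\xi_1,\dots,\xi_k,\lambda_2,\dots,\lambda_k$, and put $\lambda_1=1-\sum_{\ell\ge2}\lambda_\ell$. Draw $k$ independent datasets from $\cD_j$. Encode each entry $a$ of the $\ell$th dataset as $r$ copies of the point with $\xi_\ell=a$, $\lambda_\ell=1$, and all other coordinates zero. Run the algorithm on these $n$ points.

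At a convex combination of the inputs, $\lambda_\ell$ is the total weight of the $\ell$th dataset. So if the algorithm succeeds, then for some $\ell$ its output has $\lambda_\ell>0$, and $\xi_\ell/\lambda_\ell$ is an interior point of the $\ell$th dataset. By group privacy, this ratio (taken as $0$ if undefined) is a $(1,er\delta)$-differentially private function of that dataset. Lemma~\ref{lem:hard} and a union bound over $\ell$ give
\[
\tfrac12\le kj\,(e/b+er\delta)\le e/20+ec_0/4,
\]
which is false for small $c_0$.
\end{proof}

\begin{remark}\label{rem:lower}
The case $d=1$ shows that the additive error in Theorem~\ref{thm:tukey} must be $\Omega(\min\{n,\log^*|\cX|/\eps\})$ in every dimension, for $\delta$ as above. Place an interior point instance of size $n_0\le n$ on a coordinate axis. Split the remaining $n-n_0$ points evenly between the two ends of the domain on that axis. The maximum depth is at least $n/2$, while a point outside the convex hull of the instance has depth at most $(n-n_0+1)/2$. So error below $(n_0-1)/2$ solves the instance.
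\end{remark}

\end{document}
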